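# A SHORT PROOF OF GRADIENT-DESCENT CONVERGENCE FOR FLOW MATCHING IN DEEP RELU NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected gradient descent on the hidden layers of a wide ReLU network drives the empirical flow-matching loss to zero at a geometric rate. Existing proofs combine a semi-smoothness inequality with a gradient lower bound, and maintain both on a neighborhood of the initialization. We give a short, self-contained proof. We write the whole network as one nilpotent matrix, so that a single resolvent identity controls the forward and backward passes together. The Jacobian is then nearly constant during training and only has to be estimated at initialization. The required width is polynomial in the depth and independent of the target accuracy. For $n$ samples, $N$ equally spaced times, depth $L$ and dimension $d$, the loss reaches $\epsilon_{\rm train}$ in $O\big(nN(1+N/L)\sqrt{\log(2nN)}\log(d/\epsilon_{\rm train})\big)$ steps.

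## 1 INTRODUCTION

Flow matching fits the velocity field of a generative ODE by least squares (Lipman et al., 2023). When the field is a deep ReLU network, this regression problem is neither convex nor smooth. The main theorem of Anonymous (2026), which we call the *source paper*, states that projected gradient descent (GD) nevertheless converges exponentially, with the input and output layers frozen. It appears there in asymptotic form as Theorem 3.5, and with explicit hypotheses as Theorem E.45.

The proof follows Allen-Zhu et al. (2019) and runs through 45 numbered statements. It tracks a nonlinear remainder across the layers, takes a union bound over activation patterns, isolates individual neurons, and covers the possible residuals by a net. Anand et al. (2026) obtain a sharper version, again through semi-smoothness. The short proof of Nguyen (2021) relies on training the output layer, so it does not apply. Appendix A discusses these works, which leave the following question.

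*How little do we need to know about a deep ReLU network to prove that training its hidden layers converges?*

Two facts about the initialization carry the argument. First, the matrix that transmits signals between neurons has small norm on every small set of neurons. Few gates can flip near initialization, so the flipped gates barely influence one another or the output. Second, the tangent kernel is positive definite, which can be read from the Taylor series of $\arcsin$.

### 1.1 CONTRIBUTIONS

Our contribution is a proof in six lemmas and one induction, using only standard concentration bounds and linear algebra. Its central step is Lemma C.4, which replaces the layerwise perturbation analysis and the semi-smoothness inequality by one identity. We do not enumerate activation patterns, isolate neurons, or cover residuals.

The resulting Theorem 3.1 contains Theorem E.45 of the source paper, up to universal constants in its hypotheses, and improves the rate of Anand et al. (2026). It also gives the rate announced in Theorem 3.5 of the source paper, with polynomial dependence of the width on depth, under conditions on the time grid. Some such conditions are necessary, because that rate is false for arbitrary grids (Remark 3.4).

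## 2 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The expression $x=y\pm\eta$ means $|x-y|\le\eta$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\sigma(u)=\max\{u,0\}$.

**Flow matching.** Given sources $X_{0,i}$ and targets $X_{1,i}$ in $\mathbb R^d$, for $i\in[n]$, define the augmented interpolant and its label by
$$z_i(t)=\big((1-t)X_{0,i}+tX_{1,i},\ t\big)\in\mathbb R^{d+1},\qquad U_i=X_{1,i}-X_{0,i}.$$
Fix a grid $0=t_0<\dots<t_N=T<1$ with weights $\beta_j=(t_j-t_{j-1})/T$. The $P=nN$ training inputs are $z_p=z_i(t_j)$, indexed by $p=(i,j)\in[n]\times[N]$.

**Assumption 2.1** (Data). We have $d\ge2$, and we condition on targets with $b\sqrt d\le\|X_{1,i}\|\le\sqrt d$ for some $b\in(0,1]$. Given the targets, the sources are independent $\mathcal N(0,I_d)$ vectors.

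## 3 LEARNING THE VELOCITY FIELD

**Architecture and training objective.** Let $W_0\in\mathbb R^{m\times(d+1)}$, $W_1,\dots,W_L\in\mathbb R^{m\times m}$ and $W_{\rm out}\in\mathbb R^{d\times m}$. The network and the loss are
$$v_\theta(z)=W_{\rm out}\,\sigma(W_L\cdots\sigma(W_1\sigma(W_0z))\cdots),\qquad \mathcal L(\theta)=\frac1n\sum_{i,j}\beta_j\|v_\theta(z_i(t_j))-U_i\|^2 .$$
Only $\theta=(W_1,\dots,W_L)$ is trained, by
$$\theta^{(k+1)}=\Pi_\Theta\big(\theta^{(k)}-h\nabla\mathcal L(\theta^{(k)})\big),\qquad \Theta=\{\theta:\max_{\ell\in[L]}\|W_\ell\|\le R\}.$$
The gradient is computed by backpropagation with $\sigma'(0)=0$. We write $\mathcal L_k=\mathcal L(\theta^{(k)})$.

**Truncated random initialization.** We use the scheme of the source paper. Fix $s_{\rm hid}>0$ with $R-s_{\rm hid}>2\sqrt2$. Draw $W_0,\dots,W_L$ with independent $\mathcal N(0,2/m)$ entries, and condition on an acceptance event of probability at least $1/2$ on which $\max_{\ell\in[L]}\|W_\ell\|\le R-s_{\rm hid}$. Set $W_{\rm out}=aG/\|G\|$, where $G$ is an independent matrix with i.i.d. centered Gaussian entries. Their variance cancels, so we take it to be $1/m$. The gain $a$ is written $\Gamma R^{-L}$ in the source paper.

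The result is expressed through a separation parameter and a rate,
$$\phi=\frac1{20}\min\Big\{T\beta_{\min}\sqrt{b^2+1/d},\ 1-T,\ \frac1L\Big\},\qquad \mu=\frac{b^2\beta_{\min}L\phi}{n\sqrt{\log 2P}}. \tag{1}$$

**Theorem 3.1** (Exponential convergence of GD). *There is a universal constant $C_0$ with the following property. Suppose Assumption 2.1 holds, let $\delta\in(0,1)$, and put*
$$A=C_0\max\Big\{\frac{L^{24}\log^{3/2}(L/\mu)}{\mu^2},\ \frac1{s_{\rm hid}\sqrt\mu}\Big\},\quad d_\delta=d+\log\frac P\delta,\quad \delta_{\rm data}=\big(2n+n(n-1)N^2\big)e^{-(d-1)/5}.$$
*Let $a\ge A$, $m\ge A^2d_\delta$ and $0<h\le 1/(16a^2dL)$. With probability at least $1-\delta-\delta_{\rm data}$, no projection is ever active, and for all $k\ge0$,*
$$\mathcal L_{k+1}\le\big(1-10^{-4}\,h\,a^2dL\,\mu\big)\,\mathcal L_k. \tag{2}$$
*On the same event, $\sqrt{\mathcal L_0}\le\sqrt d\,\big(3+Ca\sqrt{d_\delta/m}\big)$ and $\|\theta^{(k)}-\theta^{(0)}\|_F\le400\sqrt{\mathcal L_0/(a^2dL\mu)}$.*

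We prove Theorem 3.1 in Appendix C. We show that the Jacobian is nearly constant on a ball around the initialization, and bound its singular values at the center. Integrating the Jacobian along one GD step gives the contraction, which in turn keeps the iterates inside the ball.

The next corollary has the step size and rate announced in Theorem 3.5 of the source paper.

**Corollary 3.2** (The announced rate). *Fix $b$, $T$, $s_{\rm hid}$ and $a_0\in(\frac12,1)$. Suppose that*
$$\beta_{\max}/\beta_{\min}=O(1),\qquad (1+N/L)\sqrt{\log 2nN}=O\big(n\,d^{(1-a_0)/2}\big). \tag{3}$$
*Let $m\ge{\rm poly}(n,N,d,L)$, $h=nN/(m\beta_{\min})$ and $a^2=1/(16hdL)$. With probability at least $1-3(nN)^2e^{-(d-1)/5}$, for all $k\ge 0$ and $j\in[N]$,*
$$\mathcal L_{k+1}\le\Big(1-\frac{c_0\,hm\,d^{(a_0-1)/2}\beta_j}{n^3N^2}\Big)\mathcal L_k, \tag{4}$$
*where $c_0>0$ does not depend on $n,N,d,L,m$. Hence $O\big(d^{(1-a_0)/2}n^2N\log(d/\epsilon_{\rm train})\big)$ steps reach any loss $\epsilon_{\rm train}\in(0,1]$.*

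*Proof.* Take $\delta=e^{-d}$. Since $a^2=m\beta_{\min}/(16dLnN)$, a polynomial width ensures both $a\ge A$ and $m\ge A^2d_\delta$, and the theorem gives $\mathcal L_0=O(d)$. By (1) and (3), $\mu=\Omega\big(d^{(a_0-1)/2}/(n^2N)\big)$. Now apply (2) with $ha^2dL=1/16$. □

The source paper assumes $d\ge{\rm polylog}(nN)$. Once $d\ge(\log2nN)^{1/(1-a_0)}$, the second condition in (3) holds for every $N=O(nL)$.

**Remark 3.3** (Independent sources). Anand et al. (2026) also allow a fresh source for each pair $(i,j)$. Theorem 3.1 holds for that design with the first entry of the minimum in (1) deleted and $\delta_{\rm data}=2P^2e^{-(d-1)/5}$. The data enter only through Lemma C.1, and in that design every input lies on its own trajectory.

**Remark 3.4** (Discussion of optimality). The source paper states (4) for the time index $j$ with the largest weighted residual in the worst sample, and does not restrict the gain or the grid. It cannot hold in that generality, for three reasons.

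1. With the other parameters fixed, the Jacobian is $O(a)$ on $\Theta$. A step with $h\asymp1/m$ therefore changes the loss by a fraction $O(a^2/m)$, so $a$ must grow like $\sqrt m$.
2. The factor in (4) is negative when $\beta_j/\beta_{\min}$ is large.
3. For $L=1$ and a uniform grid, Proposition D.1 shows that (4) fails when $N\gg nd^{(1-a_0)/2}$. In this case the rate (2) and the second condition in (3) are sharp up to the factor $\sqrt{\log2nN}$.

Theorem 3.1 itself holds for every grid.

## 4 CONCLUSION AND FUTURE WORKS

**Conclusion.** Exponential convergence of hidden-layer training follows from a bound on small submatrices, a resolvent identity, and one computation of the tangent kernel. The argument never multiplies the spectral norms of the layers, so it avoids the factors $R^{O(L)}$ in Theorem E.45.

**Limitations and Future Work.** We have not optimized the power of $L$ in the width, and it is larger than that of Zou and Gu (2019). Our result concerns the empirical loss. We make no claim about the Wasserstein bound that the source paper derives from it (its Theorem 5.1). Indeed, Anand et al. (2026, Theorem 5.3) show that this network can have small training loss and large sampling error, and they prove their sampling guarantee for a different algorithm.

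## REFERENCES

N. Agarwal, P. Awasthi, and S. Kale. A deep conditioning treatment of neural networks, 2020. arXiv:2002.01523.

Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019. arXiv:1811.03962.

E. Anand, A. Wang, and M. Soljačić. Gradient-descent based convergence, error analysis, and sampling guarantees for flow matching in deep ReLU networks, 2026. arXiv:2612.19301.

Anonymous. Gradient-descent based convergence and error analysis of flow matching in deep ReLU networks, 2026. Under review at ICLR 2027.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

L. El Ghaoui, F. Gu, B. Travacca, A. Askari, and A. Tsai. Implicit deep learning. *SIAM Journal on Mathematics of Data Science*, 2021.

Z. Fan and Z. Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*, 2020. arXiv:2005.11879.

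Y. He, Q. Yin, Y. Cao, J. Fan, and H. Liu. A theory on flow matching with neural networks, 2026. arXiv:2606.10089.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. *ICML*, 2021. arXiv:2101.09612.

Q. Nguyen, M. Mondelli, and G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021. arXiv:2012.11654.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

S. Oymak and M. Soltanolkotabi. Toward moderate overparameterization: Global convergence guarantees for training shallow neural networks. *IEEE Journal on Selected Areas in Information Theory*, 2020.

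R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Y. Wang, Y. He, and M. Tao. Evaluating the design space of diffusion-based generative models, 2024. arXiv:2406.12839.

D. Zou and Q. Gu. An improved analysis of training over-parameterized deep neural networks. *NeurIPS*, 2019. arXiv:1906.04688.

**Outline of the Appendix:**

- Appendix A discusses earlier work and credits the ideas we use.
- Appendix B states the standard facts we rely on.
- Appendix C proves Theorem 3.1.
- Appendix D recovers the earlier statements and proves a lower bound. It is not needed for Theorem 3.1.

## A RELATED WORK

**Optimization theory for generative models.** The source paper adapts the method of Allen-Zhu et al. (2019), as Wang et al. (2024) did for score matching. The closest result to ours is Theorem 3.4 of Anand et al. (2026), which already has polynomial width and a rate independent of depth. As they describe it, their proof combines a spectral bound on the frozen features, a Gaussian reflection argument in the first trainable layer, and semi-smoothness. He et al. (2026) treat two-layer velocity networks.

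**Deep ReLU networks.** Zou and Gu (2019) sharpen the bounds of Allen-Zhu et al. (2019), but quote their semi-smoothness theorem. Nguyen (2021) avoids activation patterns by using the gradient of the output layer, which is frozen here.

**Ideas used in our proof.** Most ingredients have precedents.

- Counting flipped gates by their margins, and bounding products of layers on sparse vectors, are due to Allen-Zhu et al. (2019). They also obtain Jacobian stability from their layerwise analysis.
- Writing a feedforward network as one block-triangular equation is standard in implicit deep learning (El Ghaoui et al., 2021).
- The tangent kernel is due to Jacot et al. (2018). The row-by-row trace computation in Lemma C.6 appears in Fan and Wang (2020).
- Eigenvalue bounds through entrywise powers are used by Oymak and Soltanolkotabi (2020), Nguyen et al. (2021) and Anand et al. (2026). Agarwal et al. (2020) show that depth improves conditioning.
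- The averaged Jacobian and the path-length potential follow Oymak and Soltanolkotabi (2019). Large gain is the lazy regime of Chizat et al. (2019).
- Lemma C.1 streamlines the input-separation argument of the source paper.

What we add is the resolvent argument of Lemma C.4 and the short route through these ingredients that it permits.

## B MATHEMATICAL BACKGROUND

Below, $g,g_1,\dots,g_m$ are independent standard Gaussian vectors and $\eta\in(0,1]$. Facts B.1–B.4 are standard; see Vershynin (2018, Chapters 2–6).

**Fact B.1** (Bernstein). *Suppose $|\varphi(g)|\le2(1+\langle g,u\rangle^2+\langle g,v\rangle^2)$ for unit vectors $u,v$. Then $\frac1m\sum_k\varphi(g_k)=\mathbb E\varphi(g)\pm\eta$, except with probability $2e^{-cm\eta^2}$.*

**Fact B.2** (Hanson–Wright). *If $S$ is a square matrix of rank at most $m$, then $\frac1mg^\top Sg=\frac1m\operatorname{tr}S\pm\eta\|S\|$, except with probability $2e^{-cm\eta^2}$.*

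**Fact B.3** (Nets). *There is a set $\mathcal N$ of at most $9^k$ unit vectors in $\mathbb R^k$ such that $\|S\|\le2\max_{x,y\in\mathcal N}|y^\top Sx|$ for all $S\in\mathbb R^{k\times k}$.*

**Fact B.4** (Gaussian norm). *In $\mathbb R^d$, $\Pr[\|g\|>\sqrt d+t]\le e^{-t^2/2}$ for $t\ge0$.*

For a fixed $S\in\mathbb R^{m\times m}$, apply Fact B.2 to the matrices $xy^\top\otimes S$, with $x,y$ in the net of $\mathbb R^d$. This gives
$$\big\|GSG^\top-\tfrac1m(\operatorname{tr}S)I_d\big\|\le\eta\|S\|\quad\text{except with probability }2\cdot81^de^{-cm\eta^2}. \tag{5}$$

**Fact B.5** (Arc-cosine kernels; Cho and Saul, 2009). *For unit vectors $x,y$ with $\langle x,y\rangle=u$,*
$$2\,\mathbb E[\sigma(\langle g,x\rangle)\sigma(\langle g,y\rangle)]=\psi(u),\qquad 2\Pr[\langle g,x\rangle>0,\ \langle g,y\rangle>0]=\psi'(u),$$
*where $\psi(0)=1/\pi$, $\psi(1)=1$ and $\psi'(u)=1-\frac1\pi\arccos u=\frac12+\frac1\pi\arcsin u$.*

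We also use Gershgorin's circle theorem, and Schur's theorem that entrywise products of positive semidefinite matrices are positive semidefinite.

## C LEARNING THE VELOCITY FIELD

**The network as one equation.** Fix $p$, and omit it from the notation when it is not needed. Put $q_{-1}=z_p/\|z_p\|$, and for $0\le\ell\le L$ let
$$r_\ell=W_\ell q_{\ell-1},\qquad q_\ell=\sigma(r_\ell),\qquad D_\ell=\operatorname{diag}(\mathbb 1\{r_\ell>0\}).$$
Let $f_p=Gq_L$. By homogeneity, $v_\theta(z_p)=a\|z_p\|f_p/\|G\|$.

Stack $r=(r_0,\dots,r_L,f_p)$. Let $\mathbf W$ be the block matrix with $W_1,\dots,W_L,G$ just below the diagonal and zeros elsewhere. The network is the equation
$$r=\mathbf W\sigma(r)+(W_0q_{-1},0,\dots,0).$$
With $\mathbf D=\operatorname{diag}(\mathbb 1\{r>0\})$, the matrix $\mathbf{WD}$ is nilpotent. Define
$$\mathbf Q=(I-\mathbf{WD})^{-1},\qquad \mathbf M=\mathbf{QW},\qquad\text{so that}\quad\mathbf Q=I+\mathbf{MD}.$$

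Along a line segment in parameter space, $r$ is Lipschitz. A Lipschitz function has derivative zero almost everywhere on its zero set, so $\frac{d}{dt}\sigma(r)=\mathbf D\dot r$ almost everywhere. Differentiating the network equation gives
$$\dot r=\mathbf Q\,\dot{\mathbf W}\sigma(r)\quad\text{for almost every }t. \tag{6}$$
For a parameter direction $E=(E_1,\dots,E_L)$, let $\mathbf E$ be the corresponding increment of $\mathbf W$, and let $J_p(\theta)E$ be the last block of $\mathbf{QE}\sigma(r)$. This is the Jacobian of $f_p$ computed by backpropagation. By (6), its integral along any segment is the increment of $f_p$.

### C.1 Random Initialization Lemmas

**Lemma C.1** (Input separation). *With probability at least $1-\delta_{\rm data}$, for all $i$, all $p$ and all $p'\ne p$,*
$$\|U_i\|\le3\sqrt d,\qquad b^2d/128\le\|z_p\|^2\le4d,\qquad\cos\angle(z_p,z_{p'})\le1-\phi^2 .$$

*Proof.* Let $t<1$, and let $y\in\mathbb R^{d+1}$ be independent of $X_{0,i}$. Project $z_i(t)$ onto a $(d-1)$-dimensional subspace of $\mathbb R^d\times\{0\}$ orthogonal to $y$. Given $y$, the result is $(1-t)(g+v)$ with $g$ standard Gaussian and $v$ fixed. Since $\mathbb Ee^{-\|g+v\|^2/2}\le2^{-(d-1)/2}$, Markov's inequality gives $\Pr[\|g+v\|^2\le(d-1)/4]\le e^{-(d-1)/5}$. Outside this event,
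$$\operatorname{dist}(z_i(t),\mathbb Ry)\ge(1-t)\sqrt{d/8}.$$
We require this for $(t,y)=(0,z_i(1))$, and for $(t,y)=(t_j,z_{i'}(t_{j'}))$ whenever $i'\ne i$. We also require $\|X_{0,i}\|\le2\sqrt d$. By Fact B.4, the total failure probability is at most $\delta_{\rm data}$.

Now $\|U_i\|\le3\sqrt d$, and $z_i(t)=(1-t)z_i(0)+tz_i(1)$ has norm at most $2\sqrt d$. Inputs on different trajectories therefore satisfy $\sin\angle\ge(1-T)/6$.

On one trajectory, the area spanned by $z_i(t)$ and $z_i(t')$ is $|t-t'|$ times the area spanned by $z_i(0)$ and $z_i(1)$. It is thus at least $|t-t'|\sqrt{1+b^2d}\sqrt{d/8}$. Taking $t'\in\{0,1\}$ with $|t-t'|\ge1/2$ gives the lower bound on the norm. Taking two grid points gives $\sin\angle\ge T\beta_{\min}\sqrt{b^2+1/d}/12$. Finally, $1-\cos\ge\frac12\sin^2$. □

Fix such data. Until Section C.4, the weights have their Gaussian law without the acceptance conditioning.

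**Lemma C.2** (Small submatrices). *There are universal constants $c_1\le1\le C_1$ such that the following holds. Let $t\in(0,1]$ and $\alpha(t)=c_1t^2/(L^2\log(eL/t))$, and suppose $m\ge\max\{d,1/\alpha(t)\}$. Except with probability $CL^3e^{-cmt^2/L^2}$, every submatrix of $\mathbf M$ with at most $\alpha(t)m$ rows and columns has norm at most $t$. For $t=1$, this event implies*
$$\|\mathbf M\|,\ \|\mathbf Q\|\le\kappa:=C_1L^4.$$

*Proof.* The nonzero blocks of $\mathbf M$ are
$$\mathbf M_{\ell'\ell}=W_{\ell'}(D_{\ell'-1}W_{\ell'-1})\cdots(D_{\ell+1}W_{\ell+1}),\qquad0\le\ell<\ell'\le L+1,$$
where $W_{L+1}$ means $G$. If a vector $u$ is determined by the layers before $j$, then
$$\|D_jW_ju\|^2=\frac1m\sum_k2\cdot\mathbb 1\{\langle g_k,q_{j-1}\rangle>0\}\langle g_k,u\rangle^2,$$
where the $g_k$ are the standardized rows of $W_j$. By the symmetry $g_k\mapsto-g_k$, the conditional mean is at most $\|u\|^2$. Fact B.1 gives $\|D_jW_ju\|^2\le(1+1/L)\|u\|^2$, except with probability $2e^{-cm/L^2}$.

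Fix unit vectors $x,y$, with blocks $x_\ell,y_\ell$. Outside the exceptional events just described, the at most $L$ factors $D_jW_j$ in $\mathbf M_{\ell'\ell}$ multiply $\|x_\ell\|^2$ by at most $e$. Given the earlier layers, $y_{\ell'}^\top\mathbf M_{\ell'\ell}x_\ell$ is then a centered Gaussian with variance at most $2e\|y_{\ell'}\|^2\|x_\ell\|^2/m$. Hence, except with probability $CL^3e^{-cmt^2/L^2}$,
$$|y^\top\mathbf Mx|\le\frac t{6L}\sum_{\ell,\ell'}\|y_{\ell'}\|\|x_\ell\|\le\frac{t(L+2)}{6L}\le\frac t2 .$$

The matrix $\mathbf M$ has at most $3Lm$ rows. Place the net of Fact B.3 on each set of $\lfloor\alpha(t)m\rfloor$ coordinates. This produces at most $(27eL/\alpha(t))^{2\alpha(t)m}$ pairs $(x,y)$, which is at most $e^{cmt^2/(2L^2)}$ when $c_1$ is small. A union bound proves the first claim.

For the second, split the coordinates into at most $CL/\alpha(1)\le CL^4$ groups of size at most $\alpha(1)m$. Each resulting block of $\mathbf M$ has norm at most $1$, so $\|\mathbf M\|\le CL^4$. Also $\|\mathbf Q\|\le1+\|\mathbf M\|$. □

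**Choice of parameters.** Put
$$\lambda=\frac\phi{20\sqrt{\log2P}},\qquad\epsilon=\frac{\sqrt\mu}{10^5\kappa},\qquad\alpha=\alpha(\epsilon),\qquad\tau=\frac\alpha{4L\sqrt m},\qquad\eta=\frac{c_2\mu^2}{L^{12}}.$$
From (1) we have $\mu<1/16$, $L\lambda<1/300$ and $\mu\le20L\lambda/P\le2L\phi$. Also $\alpha\asymp\mu/(L^{10}\log(L/\mu))$. A small universal $c_2$ therefore ensures
$$\eta\le\min\Big\{\frac\alpha{4L},\ \frac{\phi^2}{16L},\ \frac\lambda{150P\kappa^2}\Big\}. \tag{7}$$
The width condition gives $m\eta^2\ge(C_0c_2)^2d_\delta\log(L/\mu)$, while $\log m\le\log(m\eta^2)+C\log(L/\mu)$. So for any given $c,C$, a large $C_0$ ensures
$$d\le\alpha m/4,\qquad CP^2L^3m\,81^de^{-cm\eta^2}\le\delta/4. \tag{8}$$

For two inputs $p,p'$, possibly equal, let $\gamma_\ell^{pp'}=\cos\angle(q_{p,\ell},q_{p',\ell})$. For $1\le\ell\le j\le L$, let
$$\Phi_p^{j\ell}=D_{p,j}W_j\cdots W_{\ell+1}D_{p,\ell},\qquad S_{j\ell}=\Phi_p^{j\ell}(\Phi_{p'}^{j\ell})^\top,$$
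with $\Phi_p^{\ell\ell}=D_{p,\ell}$. These matrices depend only on $W_0,\dots,W_j$.

**Lemma C.3** (Joint initialization event). *With probability at least $1-\delta/2$, the following hold at initialization for all inputs and layers.*

(a) *$\|\mathbf M\|,\|\mathbf Q\|\le\kappa$, and every submatrix of $\mathbf M$ with at most $\alpha m$ rows and columns has norm at most $\epsilon$.*

(b) *$\langle q_{p,\ell},q_{p',\ell}\rangle=\|q_{p,\ell-1}\|\|q_{p',\ell-1}\|\big(\psi(\gamma^{pp'}_{\ell-1})\pm\eta\big)$ and $\frac2m\operatorname{tr}(D_{p,\ell}D_{p',\ell})=\psi'(\gamma^{pp'}_{\ell-1})\pm\eta$.*

(c) *$\|q_{p,\ell}\|^2$ and $\|G\|^2$ lie in $[0.9,1.1]$, and $\|f_p\|\le C\sqrt{d_\delta/m}$.*

(d) *At most $\alpha m/2$ coordinates of $(r_1,\dots,r_L)$ lie in $[-\tau,\tau]$.*

(e) *For $j<L$, every row $w$ of $W_{j+1}$ satisfies $w^\top S_{j\ell}w=\frac2m\operatorname{tr}S_{j\ell}\pm\eta\|S_{j\ell}\|$. Also, the bound (5) holds for $S=S_{L\ell}$.*

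*Proof.* Part (a) is Lemma C.2 with $t=1$ and $t=\epsilon$; note that $\epsilon/L\ge\eta$. For the other parts, reveal the layers in order. Part (b) follows from Facts B.1 and B.5, and part (e) from Fact B.2 and (5).

Taking $p=p'$ in (b) places $\|q_{p,\ell}\|^2$ between $(1-\eta)^{L+1}$ and $(1+\eta)^{L+1}$, hence in $[0.9,1.1]$. The bound on $\|G\|$ is (5) with $S=I$.

Each coordinate of $r_\ell$ is conditionally $\mathcal N(0,2\|q_{\ell-1}\|^2/m)$, so it lies in $[-\tau,\tau]$ with probability at most $\tau\sqrt m=\alpha/(4L)$. By Fact B.1 and (7), each layer has at most $\alpha m/(2L)$ such coordinates. This gives (d).

By (8), these events fail with total probability at most $\delta/4$. Finally, $f_p$ is conditionally $\mathcal N(0,\|q_{p,L}\|^2I_d/m)$. Fact B.4 bounds all the $\|f_p\|$, except with probability $\delta/4$. □

The rest of the proof is deterministic on this event.

### C.2 Perturbation Lemma

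Put $\rho=\alpha^{3/2}/(8L)$, and note that $\rho\le\epsilon$. Let $\mathcal B$ be the Frobenius ball around $\theta^{(0)}$ of radius
$$\omega=\min\Big\{s_{\rm hid},\ \frac\rho{20\kappa^2}\Big\}\ge\min\Big\{s_{\rm hid},\ \frac{c\,\mu^{3/2}}{L^{24}\log^{3/2}(L/\mu)}\Big\}. \tag{9}$$

**Lemma C.4** (Jacobian stability). *For all $\theta'\in\mathcal B$ and all $p$, we have $\|J_p(\theta')-J_p(\theta^{(0)})\|\le17\kappa\epsilon$.*

*Proof.* Primed quantities are evaluated at $\theta'$, and unprimed ones at $\theta^{(0)}$. Suppose first that $\|r'-r\|\le\rho$.

A gate can flip only if its initial preactivation lies in $[-\tau,\tau]$ or moves by more than $\tau$. The block $r_0$ does not move. Let $\Pi$ be the projection onto the flipped coordinates together with the $d$ output coordinates. By (d) and (8), its rank is at most $\alpha m/2+\rho^2/\tau^2+d\le\alpha m$. So $\|\Pi\mathbf M\Pi\|\le\epsilon$ by (a).

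The resolvent identity $\mathbf Q'-\mathbf Q=\mathbf Q(\mathbf W'\mathbf D'-\mathbf{WD})\mathbf Q'$ reads
$$\mathbf Q'-\mathbf Q=\mathbf M\,\Pi(\mathbf D'-\mathbf D)\Pi\,\mathbf Q'+\mathbf Q(\mathbf W'-\mathbf W)\mathbf D'\mathbf Q'. \tag{10}$$
Let $X=1+\|\Pi\mathbf Q'\|$. Taking norms in (10) gives $\|\mathbf Q'\|\le\kappa X+\kappa\omega\|\mathbf Q'\|$, so $\|\mathbf Q'\|\le2\kappa X$. Multiplying (10) on the left by $\Pi$ before taking norms gives
$$\|\Pi(\mathbf Q'-\mathbf Q)\|\le\epsilon X+2\kappa^2\omega X\le2\epsilon X .$$
Hence $X\le1+\kappa+X/2$, so $X\le4\kappa$. We have shown that
$$\|\mathbf Q'\|\le8\kappa^2,\qquad\|\Pi(\mathbf Q'-\mathbf Q)\|\le8\kappa\epsilon. \tag{11}$$
Moreover $\|q'_\ell\|\le\|q_\ell\|+\rho\le2$, so $\|\mathbf E\sigma(r')\|\le2\|E\|_F$ for every direction $E$.

We now remove the supposition. Move from $\theta^{(0)}$ to any point of $\mathcal B$ along a segment in unit time. As long as $r$ has moved by at most $\rho$, (6) and (11) bound its speed by $16\kappa^2\omega\le0.8\rho$. It therefore never moves by $\rho$, and the bounds above hold on all of $\mathcal B$.

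Finally, $(J_p(\theta')-J_p(\theta^{(0)}))E$ is the output block of
$$(\mathbf Q'-\mathbf Q)\mathbf E\sigma(r')+\mathbf{QE}\big(\sigma(r')-\sigma(r)\big).$$
Since $\Pi$ retains that block, its norm is at most $(16\kappa\epsilon+\kappa\rho)\|E\|_F\le17\kappa\epsilon\|E\|_F$. □

### C.3 Gradient Upper and Lower Bounds

In this section everything is evaluated at initialization. Define the $P\times P$ matrices $\gamma_\ell=(\gamma_\ell^{pp'})$, $H_\ell=(\psi'(\gamma^{pp'}_\ell))$ and $\Sigma_\ell=(\langle q_{p,\ell},q_{p',\ell}\rangle)$.

**Lemma C.5** (Gate kernels). *For $0\le\ell<L$, we have $H_\ell\succeq\lambda I$.*

*Proof.* We first show that the inputs stay separated. The function $\psi$ is increasing and convex, so for $y\in[0,1]$,
$$\psi(1-y)\le1-y\,\psi'(1-y)\le1-y+y^{3/2}.$$
By (b), $\gamma^{pp'}_\ell\le\psi(\gamma^{pp'}_{\ell-1})+4\eta$. Thus if $\gamma^{pp'}_{\ell-1}\le1-y$ with $0\le y\le\phi^2$, then (1) and (7) give
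$$\gamma^{pp'}_\ell\le1-y+\phi^3+4\eta\le1-y+\phi^2/(2L).$$
Start from Lemma C.1, and recall that ReLU features are nonnegative. It follows that the off-diagonal entries of $\gamma_\ell$ lie in $[0,1-\phi^2/2]$ for $0\le\ell<L$.

The Taylor series of $\arcsin$ gives
$$H_\ell=\frac12\mathbf 1\mathbf 1^\top+\frac1\pi\sum_{k\ge0}\frac{\binom{2k}k}{4^k(2k+1)}\,\gamma_\ell^{\circ(2k+1)}.$$
Every term is positive semidefinite, and the coefficient inside the sum is at least $k^{-3/2}/6$ for $k\ge1$. For $k\ge k_0=\lceil\phi^{-2}\log2P\rceil$, the off-diagonal entries of $\gamma_\ell^{\circ(2k+1)}$ are at most $1/(2P)$. Gershgorin's theorem then gives $\gamma_\ell^{\circ(2k+1)}\succeq I/2$. Summing over $k\ge k_0$ yields $H_\ell\succeq I/(6\pi\sqrt{k_0})\succeq\lambda I$. □

**Lemma C.6** (Tangent kernel). *We have $\|J_p\|^2\le0.6L$ for every $p$. The block matrix $(J_pJ_{p'}^\top)_{p,p'}$ has smallest eigenvalue at least $\lambda L^2/5$.*

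*Proof.* By the definition of $J_p$,
$$J_pJ_{p'}^\top=\sum_{\ell=1}^L\langle q_{p,\ell-1},q_{p',\ell-1}\rangle\,GS_{L\ell}G^\top .$$
Each $\Phi_p^{j\ell}$ is a block of $\mathbf{DQ}$, so $\|S_{j\ell}\|\le\kappa^2$. The trace of $S_{j+1,\ell}$ is the sum of $w^\top S_{j\ell}w$ over the rows $w$ of $W_{j+1}$ that are active on both inputs. Part (e) evaluates every term of this sum, and part (b) counts the terms. Therefore
$$\tfrac1m\operatorname{tr}S_{j+1,\ell}=\psi'(\gamma^{pp'}_j)\cdot\tfrac1m\operatorname{tr}S_{j\ell}\pm2\eta\kappa^2,\qquad\tfrac1m\operatorname{tr}S_{\ell\ell}=\tfrac12\psi'(\gamma^{pp'}_{\ell-1})\pm\eta .$$
Iterate this, using $0\le\psi'\le1$, and then apply the last assertion of (e). With (7), we obtain
$$\|J_pJ_{p'}^\top-\mathcal K_{pp'}I_d\|\le3L^2\kappa^2\eta\le\frac{\lambda L^2}{50P},\qquad\mathcal K:=\frac12\sum_{\ell=0}^{L-1}\Sigma_\ell\circ H_\ell\circ\dots\circ H_{L-1}. \tag{12}$$
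Since $\mathcal K_{pp}\le0.55L$ and $L\lambda<1/300$, the upper bound follows.

By Lemma C.5, $H_j=\lambda I+(1-\lambda)\tilde H_j$, where $\tilde H_j\succeq0$ has unit diagonal. With $k=L-\ell$, comparing entries shows that the $\ell$th product in (12) equals
$$(1-\lambda)^k\,\Sigma_\ell\circ\tilde H_\ell\circ\dots\circ\tilde H_{L-1}+\big(1-(1-\lambda)^k\big)\operatorname{diag}\Sigma_\ell\ \succeq\ 0.99\,k\lambda\cdot0.9\,I .$$
Summing over $k\in[L]$ gives $\mathcal K\succeq0.22\lambda L^2I$. The errors in (12) form a block matrix of norm at most $0.02\lambda L^2$, which proves the lower bound. □

### C.4 Containment and Inactive Projection

*Proof of Theorem 3.1.* Conditioning on acceptance at most doubles the failure probability of Lemma C.3. So the conclusions above hold with probability at least $1-\delta-\delta_{\rm data}$. On acceptance, $\mathcal B\subseteq\Theta$ because $\omega\le s_{\rm hid}$.

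*The weighted residual.* Let $F(\theta)=\big(\sqrt{\beta_j/n}\,(v_\theta(z_p)-U_i)\big)_p$, so that $\mathcal L=\|F\|^2$ and $\nabla\mathcal L=2J^\top F$. Here $J$ stacks the maps $\sqrt{\zeta_p}J_p$, with $\zeta_p=\beta_ja^2\|z_p\|^2/(n\|G\|^2)$. Lemmas C.1 and C.3(c) give
$$\sum_p\zeta_p\le5a^2d,\qquad\min_p\zeta_p\ge\frac{\beta_{\min}a^2b^2d}{150n}.$$
Put $\Lambda=a^2dL$, $s^2=\Lambda\mu/15000$ and $J^{(0)}=J(\theta^{(0)})$. Since $17\kappa\epsilon\le\sqrt\mu/3000$, Lemmas C.4 and C.6 show that for all $\theta\in\mathcal B$,
$$J^{(0)}J^{(0)\top}\succeq s^2I,\qquad\|J(\theta)-J^{(0)}\|\le s/10,\qquad\|J(\theta)\|^2\le4\Lambda. \tag{13}$$
Lemmas C.1 and C.3(c) also give $\sqrt{\mathcal L_0}\le\sqrt d\,(3+Ca\sqrt{d_\delta/m})$. By (9), for large $C_0$,
$$\frac{3\sqrt{\mathcal L_0}}s\le\frac C{\sqrt\mu}\Big(\frac1a+\sqrt{\frac{d_\delta}m}\Big)\le\frac{2C}{A\sqrt\mu}\le\omega .$$

*The induction.* We prove (2) together with the invariant
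$$\|\theta^{(k)}-\theta^{(0)}\|_F+3\sqrt{\mathcal L_k}/s\le3\sqrt{\mathcal L_0}/s, \tag{14}$$
which also gives the distance bound in the theorem. Suppose (14) holds at step $k$. Write $F=F(\theta^{(k)})$ and $u=J(\theta^{(k)})^\top F$. If $F=0$, the iterates are stationary, so assume $F\ne0$.

The proposed step $-2hu$ has length at most $4h\sqrt\Lambda\|F\|\le3\|F\|/s$. By (14) it ends in $\mathcal B$, so the projection is inactive. Let $\bar J$ be the average of $J$ along the step. By (6), the new residual is exactly $F^+=F-2h\bar Ju$. By (13),
$$\|u\|\ge0.9s\|F\|,\qquad\|\bar J^\top F-u\|\le0.2s\|F\|\le\|u\|/4 .$$
Using $16h\Lambda\le1$, we conclude that
$$\|F^+\|^2=\|F\|^2-4h\langle\bar J^\top F,u\rangle+4h^2\|\bar Ju\|^2\le\|F\|^2-2h\|u\|^2 .$$
Since $2(0.9s)^2\ge10^{-4}\Lambda\mu$, this proves (2). It also gives
$$2\|F\|\big(\|F\|-\|F^+\|\big)\ge2h\|u\|^2\ge0.9s\|F\|\cdot2h\|u\| .$$
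So the step length $2h\|u\|$ is at most $3(\|F\|-\|F^+\|)/s$, and (14) holds at step $k+1$. □

## D COMPARISON WITH EARLIER STATEMENTS

### D.1 Recovering the Earlier Theorems

**Theorem E.45 of the source paper.** We use its quantities $c_z,\delta_{\rm in},\nu,\omega_0$ and $C_*=2359296$; its $c_1$ is our $b$. Our $\delta_{\rm data}$ is no larger than its own. The definitions give $b\ge2c_z$, $L\phi\ge\delta_{\rm in}/4$ and $\sqrt{\log2P}\le P^2$. Hence
$$\mu\ge\frac{c_z^2\delta_{\rm in}\beta_{\min}}{n^3N^2}\ge C_*R^{2L}\nu .$$
Since $R^2>8$, its equations (120) and (121) imply
$$\omega_0\le\min\big\{s_{\rm hid},\ \big(8^{1-L}\mu/\log(L/\mu)\big)^{3/2}\big\}.$$
As $L^{24}\le C\,8^{3(L-1)/2}$, it follows that $A\le C/(\omega_0\sqrt\mu)$.

Its hypotheses (122) and (123) give $a\ge32/(\omega_0\sqrt\mu)$ and $m\ge20a^2d_\delta$. Once the numbers $32$ and $20$ are replaced by a large universal constant, Theorem 3.1 applies. It yields $\mathcal L_0\le16d$, inactive projections, and $\|\theta^{(k)}-\theta^{(0)}\|_F\le\omega_0$. The step size there, $h=R^{2-2L}/(80a^2dL)$, is admissible. With it, the factor in (2) is at most $1-R^2\nu$, which implies the factor $1-R^2\nu/(320L)$ claimed there.

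**Theorem 3.4 of Anand et al. (2026).** That theorem uses a uniform grid and has rate of order $1/(n^2Nk_*^{3/4})$, where $k_*=\lceil g^{-1}\log2P\rceil$. Here $g=(1-T)^2/24$ for independent sources, and $g=\min\{(1-T)^2/24,\ b^2T^2/(100N^2)\}$ for shared sources. In both designs $L\phi\ge\sqrt g/5$, using Remark 3.3 for the first. Thus $\mu\ge b^2/(5nNk_*^{1/2})$. Taking $a=A$, $m\ge CA^2d_\delta$ and $h=1/(16a^2dL)$ gives their conclusion at polynomial width, with this faster rate.

### D.2 A Lower Bound for Fine Grids

**Proposition D.1.** *Let $L=1$, take a uniform grid with $N\ge2$, and fix data satisfying Lemma C.1. Let $m\to\infty$ with $a^2/m$ and $hm$ equal to any fixed positive numbers. If $C/(b^3nN^2)<\xi<1$, then*
$$\lim_{k\to\infty}\ \limsup_{m\to\infty}\ \Pr\big[\mathcal L_k\le(1-\xi)^k\mathcal L_0\big]=0 .$$

*Proof.* Let $x_p=z_p/\|z_p\|$ and $\gamma^{pp'}=\psi(\langle x_p,x_{p'}\rangle)$. As $m\to\infty$, the arguments of Appendix C apply with arbitrarily small fixed $\epsilon$ and $\eta$. The kernel in (12) converges in probability to $\mathcal K_{pp'}=\frac12\gamma^{pp'}\psi'(\gamma^{pp'})$. So $2hJ^{(0)}J^{(0)\top}$ converges to a positive multiple $Z$ of $(\|z_p\|\|z_{p'}\|\mathcal K_{pp'})\otimes I_d$.

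For fixed $k$, the first $k$ steps have length $O(m^{-1/2})$ in probability, so on acceptance they are not projected. Conditioning at most doubles probabilities, so it suffices to consider unprojected GD under the unconditioned law. By Lemma C.4,
$$F(\theta^{(k)})=(I-Z)^kF(\theta^{(0)})+o(1)\quad\text{in probability.}$$
The initial residual converges in law to a Gaussian vector $Y$ with covariance proportional to $(\|z_p\|\|z_{p'}\|\psi(\gamma^{pp'}))\otimes I_d$. The Taylor coefficients of $\psi$ are nonnegative, and infinitely many are positive. This covariance is therefore nonsingular, by the argument of Lemma C.5. Hence, almost surely,
$$\|(I-Z)^kY\|^{1/k}\to\|I-Z\|\ge1-2\lambda_{\min}(Z)/\lambda_{\max}(Z).$$
The inequality follows by treating $\lambda_{\max}(Z)\ge2$ and $\lambda_{\max}(Z)<2$ separately.

It remains to bound this ratio. Convexity of $\psi$ gives $\mathcal K_{pp'}\ge\frac14\gamma^{pp'}\ge\frac1{4\pi}+\frac18\langle x_p,x_{p'}\rangle$. Testing on the all-ones vector gives $\lambda_{\max}(\mathcal K)\ge P/(4\pi)$. Two consecutive inputs $p,p'$ on one trajectory make an angle $\vartheta\le C/(bN)$. Since $\gamma^{pp'}\ge\cos\vartheta$, testing on the difference of their coordinate vectors gives $\lambda_{\min}(\mathcal K)\le\frac12-\mathcal K_{pp'}\le\vartheta$. With the norm bounds of Lemma C.1, we get $\lambda_{\min}(Z)/\lambda_{\max}(Z)\le C/(b^3nN^2)$.

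Thus $\|I-Z\|^2>1-\xi$ when the constant in the statement is large enough. By the portmanteau theorem, the $\limsup$ is at most $\Pr[\|(I-Z)^kY\|^2\le(1-\xi)^k\|Y\|^2]$, which tends to $0$ as $k\to\infty$. □
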